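\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tw}{\widetilde{w}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\LRR}{\Lambda_{\rm RR}}
\newcommand{\LUS}{\Lambda_{\rm US}}
\newcommand{\define}{\stackrel{\Delta}{=}}

\title{The Exact Worst-Case Rate of Random Reshuffling with Constant Step-sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic learning under uniform sampling converges linearly whenever its updates contract on average, however large the data set is. We determine when random reshuffling does the same, by computing its exact worst-case rate at a constant step-size as the sample size $N$ grows. The result covers strongly convex minimization and strongly convex-concave min-max problems. The rate is the geometric mean of an explicit profile, whose smallest value is the rate of uniform sampling. The upper bound holds for every $N$ and every dimension. The matching lower bound holds on a single problem of dimension $O(N)$, for every sequence of permutations. Thus reshuffling is optimal among all rules that use each sample once per epoch, and all such rules are strictly slower than uniform sampling in the worst case. With high probability the gap closes when the dimension is small relative to $N$. For condition number $\kappa$, the best worst-case time constant changes from about $\kappa$ to $2\kappa^2$ for convex losses, and from about $\kappa^2$ to $4\kappa^4$ for convex-concave losses. For nonconvex losses with a strongly convex average, a step-size that is stable for all $N$ exists if and only if $\kappa<1.5958\ldots$
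\end{abstract}

\begin{IEEEkeywords}
Random reshuffling, stochastic gradient descent, gradient descent-ascent, constant step-size, mean-square stability, exact convergence rate.
\end{IEEEkeywords}

\section{MOTIVATION}
Let $Q_1,\ldots,Q_N$ be differentiable losses on $\R^M$, one for each training sample, and let
\begin{equation}
J(w)\define\frac1N\sum_{n=1}^N Q_n(w).
\end{equation}
We treat two tasks together. In \emph{minimization} the target $w^\star$ is the minimizer of $J$, and we set $\Sigma=I$. In a \emph{min-max} problem, $w$ has two blocks, $w^\star$ is the saddle point, and $\Sigma={\rm diag}(I,-I)$. With $G_n\define\Sigma\nabla Q_n$, stochastic gradient descent and descent-ascent both read
\begin{equation}\label{rec}
w_{t+1}=w_t-\mu\,G_{n_t}(w_t),\qquad t\ge0,
\end{equation}
with a constant step-size $\mu>0$. Under \emph{uniform sampling} (US), the indices $n_t$ are independent and uniform on $[N]=\{1,\ldots,N\}$. An \emph{epoch rule} is any way of choosing the indices so that $(n_{kN},\ldots,n_{kN+N-1})$ is a permutation of $[N]$ for every $k$. \emph{Random reshuffling} (RR) draws these permutations independently and uniformly.

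Ying, Yuan, Vlaski and Sayed \cite{ying} analyzed RR for losses with $\delta$-Lipschitz gradients and a $\nu$-strongly convex average. They proved linear convergence to a mean-square-deviation (MSD) of $O(\mu^2)$, as against $O(\mu)$ for US, provided that $\mu\le\nu/(3\delta^2N)$. Under the same hypotheses US is stable for all $\mu<2\nu/\delta^2$, whatever the value of $N$. Since step-sizes are not scaled like $1/N$ in practice, one would like to know what RR does when $\mu$ is held fixed and $N$ is large. Is it still stable, and how fast does it converge?

Later work has mostly sharpened the noise term, for which matching bounds are known in many settings \cite{gop,nagaraj,mkr,safran,cha}; see the survey \cite{survey}. Step-sizes independent of $N$ are understood when every loss is convex, so that each single update is non-expansive. For this case Liu \cite{liu} showed that the worst-case risk of the averaged RR iterate is never worse in order than that of US. Linear rates at such step-sizes are known in terms of the moduli of individually strongly convex losses \cite{haochen,mkr}. When the updates contract only on average, the multi-epoch guarantees that we know of still use step-sizes of order $1/N$, both for nonconvex losses \cite{ahn,li} and for descent-ascent \cite{das}. The closest positive result is that of Sherman, Koren and Mansour \cite{sherman}, who treat one random-order pass over nonconvex losses with a strongly convex sum.

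On the negative side, the matrix inequality proposed in \cite{recht} to explain the advantage of RR is false \cite{lai,desa}, and it can fail at step-sizes of order $N^{-1/2}$ \cite{xliu}. De Sa \cite{desa} also gave problems on which RR is slower than US, and Kim, Cha and Yun \cite{kim} proved strong lower bounds for a fixed order. These results do not identify the rate of RR or its range of stability. We determine both.

\subsection{Overview of results}
\begin{itemize}
\item Section II introduces a profile $\rho(u)$, the worst mean-square contraction of one step when a fraction $u$ of the data is still unused. The exponent of RR is at most $\int_0^1\ln\rho(u)\,du$ (Theorem \ref{thm.upper}). When this number is negative, the MSD is bounded uniformly in $N$ (Corollary \ref{cor.msd}).
\item The main result, Theorem \ref{thm.lower}, shows that this exponent is exact and that no epoch rule improves on it. The exponent of US is the strictly smaller number $\ln\rho(1)$.
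\item The extremal problems have dimension proportional to $N$. Theorem \ref{thm.dim} shows that this order is necessary.
\item Section IV evaluates the exponent for convex, convex-concave and nonconvex losses (Corollary \ref{cor.cases} and Table \ref{tab}).
\end{itemize}

\section{ANALYSIS OF RESHUFFLING AT A FIXED STEP-SIZE}
\subsection{Properties of the Unused Samples}
\begin{assumption}[\sc Curvature]\label{ass}
There are constants $-\delta\le a<\nu<\delta$, with $\nu>0$, such that for all $w,v$ the differences $\Delta_n=G_n(w+v)-G_n(w)$ satisfy
\begin{gather}
\|\Delta_n\|\le\delta\|v\|,\qquad \langle\Delta_n,v\rangle\ge a\|v\|^2,\\
\frac1N\sum_{n=1}^N\langle\Delta_n,v\rangle\ge\nu\|v\|^2 .
\end{gather}
\end{assumption}
The choice $a=0$ describes convex, or convex-concave, losses. The choice $a=-\delta$ imposes only smoothness on the individual losses; for minimization it is Assumption 1 of \cite{ying}. We write $\kappa=\delta/\nu$, $\tw=w-w^\star$ and
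\begin{equation}
\cK\define\frac1N\sum_{n=1}^N\|G_n(w^\star)\|^2,\qquad p\define\frac{\delta-\nu}{\delta-a}\in(0,1).
\end{equation}
The squared contraction factors of a \emph{strong} sample (curvature $\delta$) and of a \emph{weak} sample (curvature $a$) are
\begin{equation}
r_0\define(1-\mu\delta)^2,\quad
r_1\define\begin{cases}(1-\mu a)^2,&\text{minimization},\\ 1-2\mu a+\mu^2\delta^2,&\text{min-max}.\end{cases}
\end{equation}
For minimization we assume $\mu(a+\delta)<2$, so that $r_1>r_0$ in both cases. Nothing is lost, since for larger $\mu$ the worst case for every sampling rule is $Q_n=\delta\|w\|^2/2$ for all $n$. Define
\begin{equation}\label{profile}
\rho(u)\define r_0+(r_1-r_0)\min\{1,p/u\},\qquad 0<u\le1.
\end{equation}

\begin{lemma}[\sc One step]\label{lem.step}
For every $U\subseteq[N]$ with $|U|=uN>0$,
\begin{equation}
\frac1{|U|}\sum_{n\in U}\|v-\mu\Delta_n\|^2\le\rho(u)\|v\|^2 .
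\end{equation}
\end{lemma}
\begin{proof}
Write $\langle\Delta_n,v\rangle=(\delta-(\delta-a)b_n)\|v\|^2$. By Assumption \ref{ass}, $0\le b_n\le1$ and $\sum_nb_n\le pN$. In the min-max case use $\|\Delta_n\|^2\le\delta^2\|v\|^2$. For minimization, co-coercivity \cite{nesterov} applied to $Q_n-a\|\cdot\|^2/2$ gives $\|\Delta_n\|^2\le(a+\delta)\langle\Delta_n,v\rangle-a\delta\|v\|^2$. Expanding the square, we find in both cases that
\[
\|v-\mu\Delta_n\|^2\le\big(r_0+(r_1-r_0)b_n\big)\|v\|^2 .
\]
The average of $b_n$ over $U$ is at most $\min\{1,p/u\}$.
\end{proof}

In any one direction, at most a fraction $p$ of the data can be weak. The lemma allows for all the weak samples to be among those not yet used. For $u$ near $1$ it expresses the fact, used in \cite{sherman}, that strong convexity survives the removal of a small part of the data.

\subsection{Convergence Analysis}
Introduce the exponents
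\begin{equation}\label{exponents}
\LUS\define\ln\rho(1),\qquad \LRR\define\int_0^1\ln\rho(u)\,du ,
\end{equation}
and, for integers $k\ge0$ and $0\le s\le1$, the learning curve
\begin{equation}
\Phi(k+s)\define k\LRR+\int_{1-s}^1\ln\rho(u)\,du .
\end{equation}
Since $\rho(u)>\rho(1)$ for $u<1$, we always have $\LRR>\LUS$.

\begin{theorem}[\sc Convergence under reshuffling]\label{thm.upper}
Under Assumption \ref{ass}, for all $N$ and $M$, two RR runs that use the same permutations satisfy
\begin{equation}\label{upper}
\E\|w_t-w_t'\|^2\le e^{N\Phi(t/N)}\|w_0-w_0'\|^2 ,
\end{equation}
and $N\Phi(t/N)\le t\LRR$. If $\cK=0$, we may take $w'_t\equiv w^\star$.
\end{theorem}
\begin{proof}
After $i$ steps of an epoch, both iterates are determined by the past, and the next index is uniform on a set of size $N-i$. Lemma \ref{lem.step} gives the factor $\rho(1-i/N)$. Since $\rho$ is nonincreasing,
\begin{equation}\label{prefix}
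\sum_{j<i}\ln\rho(1-j/N)\le N\!\int_{1-i/N}^1\!\ln\rho(u)\,du\le i\LRR .
\end{equation}
Multiplying over the epochs completes the proof.
\end{proof}

\begin{corollary}[\sc Steady-state performance]\label{cor.msd}
If in addition $\LRR<0$ and $\mu\delta\le1/2$, then
\begin{multline}\label{msd}
\big(\E\|\tw_{kN}\|^2\big)^{1/2}\le e^{kN\LRR/2}\|\tw_0\|\\
+\frac{175\,\mu}{|\LRR|}\sqrt{\min\{1,\mu\delta N\}\,\mu\delta\cK}.
\end{multline}
\end{corollary}
\begin{proof} See Appendix \ref{app.msd}. \end{proof}

Expanding \eqref{exponents} for small $\mu$ gives $\LRR=-2\mu\nu_{\rm RR}+O(\mu^2)$, where
\begin{equation}\label{nueff}
\nu_{\rm RR}\define\nu-(\delta-\nu)\ln\frac{\delta-a}{\delta-\nu}.
\end{equation}
If $\nu_{\rm RR}>0$, the MSD in \eqref{msd} is $O(\min\{\mu,\mu^2N\})$ on a range of step-sizes that does not depend on $N$. The $O(\mu^2)$ regime of \cite{ying} then passes into the $O(\mu)$ level of US as $N$ grows.

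\section{EXACTNESS OF THE RATE}
\subsection{A Lower Bound for Every Order}
Theorem \ref{thm.upper} looks wasteful. The unused samples form a random set, and along any fixed direction their average curvature is very likely close to that of $J$. Moreover, recursion \eqref{rec} keeps no list of the samples it has used. Nevertheless, the bound is attained.

\begin{theorem}[\sc Matching lower bound]\label{thm.lower}
Fix the task, the parameters $\mu,a,\nu,\delta$, and $\epsilon>0$. There are constants $C$ and $N_0$ with the following property. For every $N\ge N_0$ there is a problem satisfying Assumption \ref{ass}, with $\cK=0$ and $M\le CN$, and a point $w_0\ne w^\star$, such that for \emph{every} sequence of permutations and all $t\ge0$,
\begin{equation}\label{lower}
\|\tw_t\|^2\ge e^{N\Phi(t/N)-\epsilon(t+N)}\|\tw_0\|^2 .
\end{equation}
\end{theorem}
\begin{proof} See Appendix \ref{app.lower}. \end{proof}

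The construction works as follows. Every set $S$ of used samples gets its own subspace, in which the weak curvature is concentrated on the samples outside $S$. The weak and strong roles vary at random over the coordinates of this subspace, which has two effects. The growth of the norm is the same for all orders, and each sample leaves a signature in the direction of the iterate. Iterates with different used sets are therefore separated by a fixed angle. A term of arbitrarily small curvature can then read off the current set and feed a little of the error into its subspace. Only a bounded number of subspaces matter at any time, so all of them fit, almost orthogonally, into $O(N)$ dimensions.

Two ingredients have precedents. De Sa \cite{desa} used direct sums over relabelings of the data to make an example independent of the order. Almost orthogonal encodings of the sample, and iterates that store such encodings, appear in generalization lower bounds for nonsmooth losses \cite{feldman,koren,schliserman}.

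Define the \emph{worst-case exponent} of a sampling rule as
\begin{equation}\label{defexp}
\liminf_{N\to\infty}\ \sup\ \limsup_{k\to\infty}\frac1{kN}\ln\E\|\tw_{kN}\|^2,
\end{equation}
where the supremum is over $M$, $w_0$, and all problems with $N$ samples that satisfy Assumption \ref{ass} and $\cK=0$.

\begin{corollary}[\sc Exact exponents]\label{cor.exact}
The worst-case exponents of RR and US are $\LRR$ and $\LUS$, and for these two rules the outer limit in \eqref{defexp} exists. Every epoch rule, including adaptive ones, has worst-case exponent at least $\LRR$. If $\LRR>0$, then for all large $N$ there is a problem on which all epoch rules diverge.
\end{corollary}
\begin{proof}
The claims about epoch rules follow from Theorems \ref{thm.upper} and \ref{thm.lower}. For US, Lemma \ref{lem.step} with $u=1$ gives the upper bound. For the lower bound identify $\R^2$ with $\C$ and set
\begin{equation}\label{lambda}
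\lambda=\begin{cases}a,&\text{minimization},\\ a+{\rm i}\sqrt{\delta^2-a^2},&\text{min-max}.\end{cases}
\end{equation}
Take $G_n(w)=\lambda w$ for $\lfloor pN\rfloor$ samples and $G_n(w)=\delta w$ for the others. Each step multiplies $\E\|w\|^2$ by $r_0+(r_1-r_0)\lfloor pN\rfloor/N$, which tends to $\rho(1)$.
\end{proof}

For $r_0>0$, the integral in \eqref{exponents} has the closed form
\begin{equation}
\LRR=\frac{\rho(1)\ln\rho(1)-p\,(r_1-r_0)\ln(p\,r_1)}{r_0}.
\end{equation}
The two theorems also determine the periodic shape of the worst-case learning curve. Each epoch starts at the rate of US and ends at the rate $r_1$ of the worst single sample. By \eqref{prefix}, drawing a new permutation after only a fraction $s$ of the data gives an exponent of at most $\Phi(s)/s$, which tends to $\LUS$ as $s\to0$.

\subsection{The Role of the Dimension}
The iterate in Theorem \ref{thm.lower} stores about $N$ bits. A model with far fewer than $N$ parameters cannot reproduce the effect.

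\begin{theorem}[\sc Low-dimensional problems]\label{thm.dim}
For every $\epsilon>0$ there is $c>0$, depending only on $\epsilon,\mu,a,\nu,\delta$, such that the following holds. Under Assumption \ref{ass}, if $\cK=0$ and $M\le cN$, then each epoch of RR satisfies
\begin{equation}\label{lowdim}
\|\tw_{(k+1)N}\|^2\le e^{N(\LUS+\epsilon)}\|\tw_{kN}\|^2
\end{equation}
with probability at least $1-e^{-cN}$, conditionally on $w_{kN}$.
\end{theorem}
\begin{proof} See Appendix \ref{app.dim}. \end{proof}

The worst-case exponent that holds with high probability therefore moves from $\LUS$ to $\LRR$ as the ratio $M/N$ increases from $0$ to $\infty$.

\section{CONVEX, CONVEX-CONCAVE AND NONCONVEX LOSSES}
Let $p_c\approx0.18668$ be the root of $p(1-\ln p)=1/2$ in $(0,1)$, and let $\kappa_c=1/(1-2p_c)\approx1.5958$.

\begin{corollary}[\sc Three classes of losses]\label{cor.cases}\
\begin{enumerate}
\item For minimization with $a=0$, we have $\LRR<0$ for all $\mu<2/\delta$. Both exponents are smallest at $\mu=1/\delta$, where
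\[
\LUS=\ln(1-1/\kappa),\qquad \LRR=\ln(1-1/\kappa)+1/\kappa .
\]
\item For min-max problems with $a=0$, as $\kappa\to\infty$, we have $\LRR<0$ for $\mu<(1-O(1/\kappa))\nu^2/\delta^3$, and $\LRR>0$ for $\mu>(1+O(1/\kappa))\nu^2/\delta^3$. Moreover,
\[
\min_\mu\LRR=-\frac{1+O(1/\kappa)}{4\kappa^4}.
\]
\item Let $a=-\delta$. If $\kappa<\kappa_c$, then $\LRR<0$ for all small $\mu$. If $\kappa\ge\kappa_c$, then $\LRR>0$ for every $\mu>0$.
\end{enumerate}
\end{corollary}
\begin{proof} See Appendix \ref{app.cases}. \end{proof}

Part 2 gives descent-ascent with RR a stable step-size that is independent of $N$, and shows that it is about $2\kappa$ times smaller than the limit for US. Part 3 shows that, under the formal hypotheses of \cite{ying}, the step-size must shrink with $N$ as soon as $\kappa\ge\kappa_c$.

\begin{table*}[t]
\caption{Worst-case behavior for large $N$. The symbol $\approx$ gives the leading term as $\kappa\to\infty$.}\label{tab}
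\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c||c|c|}
\hline
& \multicolumn{2}{c||}{Step-sizes with a negative exponent} & \multicolumn{2}{c|}{Best exponent}\\
Losses & Uniform sampling & Random reshuffling & Uniform sampling & Random reshuffling\\ \hline\hline
Convex & $\mu<2/\delta$ & $\mu<2/\delta$ & $\approx-1/\kappa$ & $\approx-1/(2\kappa^2)$\\ \hline
Convex-concave & $\mu<2\nu/\delta^2$ & up to $\approx\nu^2/\delta^3$ & $\approx-1/\kappa^2$ & $\approx-1/(4\kappa^4)$\\ \hline
Nonconvex, $\kappa\ge\kappa_c$ & $\mu<2\nu/\delta^2$ & none & $\approx-1/\kappa^2$ & positive for all $\mu$\\ \hline
\end{tabular}
\end{table*}

\section{Concluding Remarks}
At a fixed step-size and for large data sets, the worst-case cost of using every sample once per epoch is exactly $\LRR-\LUS$ in the exponent. Random reshuffling pays this cost and no more. For small step-sizes the cost amounts to replacing $\nu$ by the modulus $\nu_{\rm RR}$ of \eqref{nueff}, which can be negative. This is consistent with the advantage of RR found in \cite{ying}, where $\mu\to0$ with $N$ fixed, and with the sublinear risk bounds of \cite{liu}.

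These are worst-case statements, and they do not predict divergence on typical data. The extremal problem depends on $\mu$, its losses have Lipschitz gradients but no further smoothness, and the constants $C$ and $N_0$ given by our proof are very large. The exact exponent at a finite ratio $M/N$ remains open.

\appendices
\section{Proof of Corollary \ref{cor.msd}}\label{app.msd}
Write $\Lambda=\LRR$, $\|X\|_*=(\E\|X\|^2)^{1/2}$ and $m=\lceil1/(2\mu\delta)\rceil\le1/(\mu\delta)$. Since $\rho\ge(1-\mu\delta)^2\ge16^{-\mu\delta}$, any product of at most $m$ values of $\rho$ is at least $1/16$. Also $m|\Lambda|\le\ln16$, so
\begin{equation}\label{geom}
1-e^{j\Lambda/2}\ge j|\Lambda|/4,\qquad 0\le j\le m.
\end{equation}
Within one epoch, let $z_{s,i}$ be the error after step $i$ of the run that is started at $w^\star$ after step $s$ and uses the same samples. Theorem \ref{thm.upper} gives
\begin{equation}\label{epochrec}
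\|\tw_{(k+1)N}\|_*\le e^{N\Lambda/2}\|\tw_{kN}\|_*+\|z_{0,N}\|_* .
\end{equation}
The vectors $G_n(w^\star)$ sum to zero, so the sum of $j$ of them drawn without replacement has second moment at most $j\cK$. Hence $\|z_{s,s+j}\|_*\le\mu\sqrt{j\cK}+\mu\delta\sum_{l<j}\|z_{s,s+l}\|_*$, and Gronwall's inequality yields
\begin{equation}\label{short}
\|z_{s,s+j}\|_*\le e\mu\sqrt{j\cK},\qquad j\le m.
\end{equation}

If $N<m$, the terms $G_n(w^\star)$ cancel over the epoch, and \eqref{short} gives $\|z_{0,N}\|_*\le\mu\delta N\cdot e\mu\sqrt{N\cK}$. Then \eqref{geom} and \eqref{epochrec} imply \eqref{msd} with the constant $4e$.

If $N\ge m$, put $s_l=\max\{0,N-lm\}$ and write
\[
z_{0,N}=\sum_{0\le l<\lceil N/m\rceil}\big(z_{s_{l+1},N}-z_{s_l,N}\big).
\]
The $l$th term depends only on the samples after step $s_{l+1}$. They have the same law as an initial segment of a uniform permutation. After the first $j=s_l-s_{l+1}\le m$ of them, the distance between the two runs is bounded by \eqref{short}. By Lemma \ref{lem.step} and \eqref{prefix}, the remaining $lm$ steps multiply its mean square by at most
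\[
\prod_{i=j}^{j+lm-1}\rho(1-i/N)\le16\,e^{(j+lm)\Lambda}\le16\,e^{lm\Lambda}.
\]
Since $m\lceil N/m\rceil\le2N$, summing over $l$ gives
\[
\|z_{0,N}\|_*\le4e\mu\sqrt{m\cK}\;\frac{2(1-e^{N\Lambda/2})}{1-e^{m\Lambda/2}} .
\]
By \eqref{geom} and \eqref{epochrec}, the accumulated noise is at most $32e\mu\sqrt{\cK/m}/|\Lambda|$. Finally, $1/m\le2\mu\delta$, $\min\{1,\mu\delta N\}\ge1/2$ and $64e<175$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm.lower}}\label{app.lower}
We first define a base problem and drive it with an external input that depends on the used samples. We then show that this input can be generated by a small change in the losses.

\subsection{Parameters}
The curve $\Phi$ depends continuously on $(a,\nu,\delta)$, uniformly on $[0,1]$. We may therefore replace these parameters by $(a+\eta,\nu+\eta,\delta-\eta)$ for a small $\eta>0$, chosen so that $\mu\delta\neq1$ after the replacement. In the new notation, $0<r_0<r_1$, and it suffices to satisfy Assumption \ref{ass} with the constants $(a-\eta,\nu-\eta,\delta+\eta)$.

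We work in $\C^d\cong\R^{2d}$ with the real inner product, and take $w^\star=0$. The map $\Sigma$ is the identity for minimization and complex conjugation for min-max. With $\lambda$ from \eqref{lambda}, put $m_0=1-\mu\delta$ and $m_1=1-\mu\lambda$, so that $|m_b|^2=r_b$. Write $r(q)=r_0+(r_1-r_0)q$, and define $q_0\in(0,p)$ by
\begin{equation}\label{tilt}
q_0r_1/r(q_0)=p .
\end{equation}
For a small $u_0>0$, let $q(u)=q_0$ on $[0,u_0]$, let $q(u)=\min\{1-u_0,p/u\}$ on $[2u_0,1]$, and interpolate linearly in between. We fix $u_0$ so small that $q(1)=p$, $uq(u)\le p$, and
\begin{equation}\label{qchoice}
\int_0^1\big|\ln\rho(u)-\ln r(q(u))\big|\,du\le\epsilon/2 .
\end{equation}

Let $b$ be a Bernoulli variable with parameter in the range of $q$, which is a compact subset of $(0,1)$. For distinct $c,c'\in\{0,1,2\}$, the variables $m_b^c$ and $m_b^{c'}$ are not proportional, because $0<|m_0|<|m_1|$. By compactness there is $\vartheta\in(0,1)$ such that
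\begin{equation}\label{cs}
\big|\E m_b^c\,\overline{m_b}^{\,c'}\big|\le\vartheta\,\big(\E r_b^c\;\E r_b^{c'}\big)^{1/2}.
\end{equation}

From now on $C$ denotes constants that depend only on the quantities fixed so far. The remaining parameters are chosen in the following order, each in terms of the earlier ones.
\begin{enumerate}
\item A small $\gamma\in(0,1/2)$ with $2\gamma+\int_0^1\ln r(q(u))\,du\ne0$.
\item An integer $\ell_0$ with $(8/\gamma)e^{-\gamma\ell_0/2}\le1/2$. Put $\theta_0=\gamma e^{-\gamma\ell_0}/16$.
\item A small $\xi\in(0,1)$, and then $\theta_1\in(0,\theta_0)$ and a smooth $\chi:\R\to[0,1]$ with $|\chi'|,|\chi''|\le\xi$, such that $\chi=1$ on $[\ln\theta_0,\infty)$ and $\chi=0$ on $(-\infty,\ln\theta_1]$.
\item An integer $\ell_1>\ell_0$ with $e^{-\gamma\ell_1/2}\le\theta_1/8$.
\item A small $\zeta>0$, and finally a large $N$.
\end{enumerate}
The symbol $o(1)$ denotes quantities that tend to zero as $\zeta\to0$ and $N\to\infty$ with the other parameters fixed, uniformly over times, sets and orders.

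\subsection{The Base Problem}
\emph{Roles.} For $S\subsetneq[N]$, put $u=1-|S|/N$. Let $\pi_S$ be the product law on $\{0,1\}^N$ under which $b_n=1$ has probability
\[
\begin{cases}q(u),& n\notin S,\\ p,& n\in S\text{ and }u\le u_0,\\ 0,& n\in S\text{ and }u>u_0.\end{cases}
\]
The expected number of ones is at most $pN$. Draw an $N\times N$ array with independent rows of law $\pi_S$. By Hoeffding's inequality \cite{hoeffding} and a union bound over polynomially many events, we can fix an array for each $S$ with two properties:
\begin{itemize}
\item Every row has at most $(p+N^{-1/3})N$ ones.
\item On any set of at most $\ell_1$ columns, the frequency of every pattern is within $N^{-1/3}$ of its probability under $\pi_S$.
\end{itemize}
Let $P_{S,n}$ be the diagonal projection on $\C^N$ whose diagonal is column $n$ of this array.

\emph{Subspaces.} Let $d=\lceil50N/\zeta^2\rceil$. There are real $d\times N$ matrices $V_S$ with orthonormal columns such that
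\begin{equation}\label{incoh}
\|V_S\tran V_{S'}\|\le\zeta\qquad(S\ne S').
\end{equation}
Indeed, draw them independently and uniformly. For fixed real unit vectors $x,y$, the probability that $|\langle V_Sx,V_{S'}y\rangle|>\zeta/2$ is at most $2e^{-d\zeta^2/8}$. A union bound over pairs of sets, and over two $1/4$-nets of size at most $9^N$, gives \eqref{incoh}.

Write $w^S=V_S\tran w$, and call $S$ \emph{active} at $w\ne0$ if $\|w^S\|\ge\theta_1\|w\|$. Any $j\le\lceil3/\theta_1^2\rceil$ of the matrices $V_S$ have a joint Gram matrix within $j\zeta\le\xi$ of the identity. For such a family, $\sum_S\|v^S\|^2\le2\|v\|^2$ for all $v$. In particular, fewer than $\lceil3/\theta_1^2\rceil$ sets are active at any point.

\emph{Losses.} Put $\chi_S(w)=\chi(\ln\|w^S\|-\ln\|w\|)$, and define
\begin{align}
\psi_{S,n}(y)&=\tfrac12\big\langle y,\Sigma(\delta-\lambda)P_{S,n}y\big\rangle,\\
Q_n^0(w)&=\tfrac\delta2\langle w,\Sigma w\rangle-\sum_S\chi_S(w)\,\psi_{S,n}(w^S),
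\end{align}
with $Q_n^0(0)=0$. The real-linear map $\Sigma(\delta-\lambda)P_{S,n}$ is symmetric and has norm at most $2\delta$. The function $Q^0_n$ is homogeneous of degree two and smooth away from $0$. Let $G_n^0=\Sigma\nabla Q^0_n$.

We check the curvature at $w\neq0$ along a direction $v$. Only active sets contribute. Put $\beta_S=\|v^S\|/\|w^S\|+\|v\|/\|w\|$. The first two derivatives of $\ln\|w^S\|-\ln\|w\|$ are at most $\beta_S$ and $\beta_S^2$ in absolute value. The terms of the second derivative of $Q^0_n$ that contain $\chi'$ or $\chi''$ are therefore bounded by
\[
6\delta\xi\sum_{S\ \rm active}\beta_S^2\|w^S\|^2\le48\,\delta\xi\|v\|^2 .
\]
The active matrices $V_S$, placed side by side, lie within $\xi$ of a real isometry $W$. Hence the Jacobian of $G_n^0$ is within $C\xi$ of
\[
\delta I-(\delta-\lambda)\,W\,{\rm diag}_S(\chi_SP_{S,n})\,W\tran .
\]
These $N$ matrices are diagonal in a common orthonormal basis, with eigenvalues on the segment from $\lambda$ to $\delta$. The eigenvalues have modulus at most $\delta$ and real part at least $a$. By the first property of the arrays, their average over $n$ has real part at least $\nu-o(1)$. Integrating along segments shows that, for small $\xi$, the fields $G_n^0$ satisfy Assumption \ref{ass} with the constants $(a-\eta/2,\nu-\eta/2,\delta+\eta/2)$.

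Differentiating once gives the update
\begin{multline}\label{update}
w-\mu G_n^0(w)=(m_0-\alpha\Sigma)w\\
+\sum_{S\ \rm active}V_S\big[\chi_S(m_1-m_0)P_{S,n}+\alpha_S\Sigma\big]w^S .
\end{multline}
Here $\alpha_S=\mu\chi'\,\psi_{S,n}(w^S)/\|w^S\|^2$, with $\chi'$ evaluated at the same argument as in $\chi_S$, and $\alpha=\sum_S\alpha_S\|w^S\|^2/\|w\|^2$. These real numbers are at most $C\xi$ in absolute value.

\subsection{Ideal Trajectories}
Add an auxiliary epoch at times $-N,\ldots,-1$, with the identity order. A \emph{history} consists of this epoch followed by any sequence of permutations. For $t=kN+i$ with $0\le i<N$, let $u_t=1-i/N$, and let $S_t$ be the set of samples used in epoch $k$ before time $t$. Define deterministic amplitudes by
\begin{equation}
A_{-N}=1,\qquad A_{t+1}=e^{\gamma}\sqrt{r(q(u_t))}\,A_t .
\end{equation}
Let $\mathbf e=N^{-1/2}(1,\ldots,1)\tran$ and, for $s\le t$,
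\begin{equation}
\hat y_{s,t}=A_s\prod_{\tau=s}^{t-1}\big[m_0I+(m_1-m_0)P_{S_s,n_\tau}\big]\,\mathbf e .
\end{equation}
We call $t-s$ the \emph{age} of this vector.

\begin{lemma}[\sc Growth and signatures]\label{lem.ideal}
For every history and $0\le t-s\le\ell_1$,
\begin{equation}\label{growth}
\|\hat y_{s,t}\|=(1+o(1))\,e^{-\gamma(t-s)}A_t .
\end{equation}
Let primes refer to a second history, possibly the same one. If also $0\le t'-s'\le\ell_1$, $S_s=S'_{s'}$ and $S_t\ne S'_{t'}$, then
\begin{equation}\label{angle}
|\langle\hat y_{s,t},\hat y'_{s',t'}\rangle|\le(\vartheta+o(1))\,\|\hat y_{s,t}\|\,\|\hat y'_{s',t'}\| .
\end{equation}
\end{lemma}
\begin{proof}
Let $c_n\in\{0,1,2\}$ count the uses of sample $n$ at times $s,\ldots,t-1$. By the second property of the arrays,
\[
\|\hat y_{s,t}\|^2/A_s^2=\prod_n\E r_{b_n}^{c_n}+o(1),\qquad b\sim\pi_{S_s}.
\]
We build this product one step at a time. A step $\tau$ in the same epoch as $s$ contributes the factor $r(q(u_s))$. A step in the next epoch can occur only if $u_s\le\ell_1/N\le u_0$. If its sample lies in $S_s$, it contributes $r(p)$. Otherwise the sample has already been counted once and has parameter $q_0$. It then contributes $\E r_b^2/\E r_b$, which equals $r(p)$ by \eqref{tilt}. Since $q$ is continuous and $q(1)=p$, the factor is $r(q(u_\tau))+o(1)$ in every case. This proves \eqref{growth}.

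The set $S_s$ and the counts $(c_n)$ determine $S_t$. So in the second claim $c_n\ne c_n'$ for some $n$. This sample is used in at least one of the two windows, so its parameter under $\pi_{S_s}$ lies in the range of $q$. Up to $o(1)$, the Hermitian product of the two vectors, divided by $A_sA_{s'}$, also factors over the samples. Apply \eqref{cs} to the factor of $n$, and the Cauchy--Schwarz inequality to the others.
\end{proof}

\subsection{The Driven Recursion}
For each history define $w_{-N}=V_\emptyset\mathbf e$ and
\begin{equation}\label{driven}
w_{t+1}=w_t-\mu G^0_{n_t}(w_t)+A_{t+1}V_{S_{t+1}}\mathbf e .
\end{equation}
The point $w_0$ is the same for all histories.

\begin{lemma}[\sc Tracking]\label{lem.track}
We can write $w_t=\sum_{s=-N}^tV_{S_s}y_{s,t}$, where $y_{s,s}=A_s\mathbf e$ and
\begin{align}
\|y_{s,t}\|&\le2e^{-\gamma(t-s)/2}A_t&&\text{for all }s\le t,\label{ind1}\\
\|y_{s,t}-\hat y_{s,t}\|&\le e^{-\gamma\ell_0}A_t/(4\ell_0)&&\text{for }t-s\le\ell_0.\label{ind2}
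\end{align}
\end{lemma}
\begin{proof}
The claim is clear at time $-N$. Suppose it holds up to time $t$. By \eqref{ind1},
\[
\|w_t\|\le\sum_s\|y_{s,t}\|\le8A_t/\gamma .
\]
Two times with the same set $S_s$ are at least $N$ apart. Together with \eqref{incoh} and \eqref{ind1}, this gives
\begin{equation}\label{read}
\|w_t^{S_s}-y_{s,t}\|=o(1)A_t\qquad(t-s<\ell_1).
\end{equation}
Taking $s=t$ shows that $\|w_t\|\ge A_t/2$. Every set $S$ not covered by \eqref{read} has
\[
\|w_t^S\|\le\big(2e^{-\gamma\ell_1/2}+o(1)\big)A_t<\theta_1A_t/2,
\]
and is inactive. By \eqref{update}, the representation therefore persists at time $t+1$ if we set $y_{s,t+1}=(m_0-\alpha\Sigma)y_{s,t}$ for $t-s\ge\ell_1$, and
\begin{multline}\label{young}
y_{s,t+1}=(m_0-\alpha\Sigma)y_{s,t}\\
+\big[\chi_{S_s}(m_1-m_0)P_{S_s,n_t}+\alpha_{S_s}\Sigma\big]w_t^{S_s}
\end{multline}
for $t-s<\ell_1$.

Take $\xi$ so small that $|m_b|+C\xi\le e^{\gamma/2}|m_b|$ for $b=0,1$. For ages at least $\ell_1$, the norm is multiplied by at most $e^{\gamma/2}|m_0|\le e^{-\gamma/2}A_{t+1}/A_t$, so \eqref{ind1} is preserved.

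For smaller ages, \eqref{read} shows that \eqref{young} acts on $y_{s,t}$ coordinate by coordinate, up to an error $o(1)A_t$. Since $|m_0+\chi_{S_s}(m_1-m_0)|\le|m_1|$, the modulus of a coordinate with role $b$ is multiplied by at most $e^{\gamma/2}|m_b|$. Unrolling these steps, of which there are at most $\ell_1$, gives
\[
\|y_{s,t+1}\|\le e^{\gamma(t+1-s)/2}\|\hat y_{s,t+1}\|+o(1)A_{t+1}.
\]
Now \eqref{growth} yields \eqref{ind1} at time $t+1$.

For ages below $\ell_0$, relations \eqref{growth}, \eqref{ind2} and \eqref{read} give $\|w_t^{S_s}\|\ge e^{-\gamma\ell_0}A_t/2\ge\theta_0\|w_t\|$, so that $\chi_{S_s}=1$. Then \eqref{young} is the recursion of $\hat y_{s,t}$, up to an error $(C\xi+o(1))A_t$. Unrolling gives a total error of at most $\ell_0C^{\ell_0}(\xi+o(1))A_{t+1}$. Since $\xi$ is chosen after $\ell_0$, this proves \eqref{ind2} at time $t+1$.
\end{proof}

For $t\ge0$ put $\hat w_t=\sum_{s=t-\ell_0}^tV_{S_s}\hat y_{s,t}$. Lemma \ref{lem.track} and the choice of $\ell_0$ give the first estimate below, and \eqref{incoh} and \eqref{growth} give the second:
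\begin{equation}\label{size}
\|w_t-\hat w_t\|\le A_t,\qquad \frac{A_t^2}{4\gamma}\le\|\hat w_t\|^2\le\frac{2A_t^2}{\gamma}.
\end{equation}
In particular, for small $\gamma$ the input in \eqref{driven} has norm at most $C\sqrt\gamma\,\|w_t\|$.

\begin{lemma}[\sc Separation]\label{lem.sep}
Let $\sigma=\sqrt{1-\vartheta}/4$. For any two histories and any $t,t'\ge0$ with $(t,S_t)\ne(t',S'_{t'})$,
\begin{equation}\label{sep}
\|w_t-w'_{t'}\|\ge\sigma\big(\|w_t\|+\|w'_{t'}\|\big).
\end{equation}
\end{lemma}
\begin{proof}
Suppose first that $S_t\ne S'_{t'}$. Each set occurs at most once in $\hat w_t$ and at most once in $\hat w'_{t'}$. Use \eqref{angle} for the sets that occur in both, and \eqref{incoh} for all other pairs. The Cauchy--Schwarz inequality then gives
\[
|\langle\hat w_t,\hat w'_{t'}\rangle|\le(\vartheta+o(1))\|\hat w_t\|\|\hat w'_{t'}\| .
\]
Once $\vartheta+o(1)\le(1+\vartheta)/2$, we obtain $\|\hat w_t-\hat w'_{t'}\|\ge2\sigma(\|\hat w_t\|+\|\hat w'_{t'}\|)$. By \eqref{size}, passing from $\hat w$ to $w$ causes a relative error of at most $2\sqrt\gamma$. This proves \eqref{sep} for small $\gamma$.

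If $S_t=S'_{t'}$, then $t'-t$ is a nonzero multiple of $N$. The ratio $A_{t+N}/A_t$ does not depend on $t$, and by the choice of $\gamma$ it is exponentially large or exponentially small in $N$. So \eqref{sep} follows from \eqref{size} by comparing norms.
\end{proof}

\subsection{Generating the Input from the Losses}
We use the extension theorem of Wells \cite{wells}; see also \cite{azagra}. \emph{Let $X$ be any subset of a Hilbert space, let $\Gamma>0$, and let the scalars $f(x)$ and vectors $g(x)$ satisfy}
\begin{multline}\label{wells}
f(y)-f(x)-\tfrac12\langle g(x)+g(y),y-x\rangle\\
\le\frac\Gamma4\|x-y\|^2-\frac1{4\Gamma}\|g(x)-g(y)\|^2
\end{multline}
\emph{for all $x,y\in X$. Then there is a function on the whole space, with $\Gamma$-Lipschitz gradient, that has value $f$ and gradient $g$ on $X$.}

Fix a sample $n$. Let $X$ consist of $0$ and of all points $w_t$, over all histories and all $t\ge0$ with $n_t=n$. Put
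\[
g(0)=0,\qquad g(w_t)=A_{t+1}V_{S_{t+1}}\mathbf e,\qquad f(x)=\langle g(x),x\rangle .
\]
The vector $g(w_t)$ depends only on $(t,S_t)$, so it is well defined by Lemma \ref{lem.sep}. It satisfies $\|g(x)\|\le\omega\|x\|$ with $\omega=C\sqrt\gamma$.

The left side of \eqref{wells} equals $\frac12\langle g(y)-g(x),x+y\rangle$. Thus \eqref{wells} is trivial when $g(x)=g(y)$. Otherwise $\|x-y\|\ge\sigma D$, where $D=\|x\|+\|y\|$, while $\|g(x)-g(y)\|\le\omega D$. With $\Gamma=3\omega/\sigma^2$ we have
\[
\frac{\omega D^2}2+\frac{\omega^2D^2}{4\Gamma}\le\frac{3\omega D^2}{4}\le\frac\Gamma4\|x-y\|^2,
\]
so \eqref{wells} holds. Let $E_n$ be the resulting extension, and define
\begin{equation}
Q_n=Q_n^0-E_n/\mu .
\end{equation}
Neither $\sigma$ nor $C$ depends on $\gamma$. We can therefore choose $\gamma$ so small that $\Gamma/\mu\le\eta/2$. The fields $G_n=\Sigma\nabla Q_n$ then satisfy Assumption \ref{ass} with the required constants, and they vanish at $0$.

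The vectors $g$ are real, so $\Sigma g=g$. Hence recursion \eqref{rec}, started at $w_0$, coincides with \eqref{driven} for every sequence of permutations. By \eqref{size} and \eqref{qchoice},
\begin{align*}
\ln\frac{\|w_t\|^2}{\|w_0\|^2}&\ge\sum_{\tau=0}^{t-1}\ln r(q(u_\tau))-C\\
&\ge N\Phi(t/N)-\big(\epsilon/2+o(1)\big)(t+N).
\end{align*}
This is \eqref{lower}. The dimension is $M=2\lceil50N/\zeta^2\rceil$, and $\zeta$ does not depend on $N$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm.dim}}\label{app.dim}
It suffices to treat the first epoch with $\tw_0\neq0$. For $w\ne w^\star$ put
\[
R_n(w)=\|\tw-\mu G_n(w)\|^2/\|\tw\|^2 .
\]
By Lemma \ref{lem.step}, each update map is $\sqrt{r_1}$-Lipschitz, $0\le R_n\le r_1$, and the average of $R_n(w)$ over $n$ is at most $\rho(1)$. It also follows that $|R_n(w)-R_n(w')|\le4r_1\|w-w'\|/\|\tw\|$.

Choose $B\ge1$ with $e^{2B}\ge\max\{1,r_1\}/\min\{1,\rho(1)\}$. During the epoch $\|\tw_i\|\le e^{BN}\|\tw_0\|$. If $\|\tw_i\|$ ever falls below $e^{-BN}\|\tw_0\|$, then \eqref{lowdim} holds automatically. So we need only consider trajectories that stay in the shell between these two radii.

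Fix a small $\eta>0$. Cut the shell into $O(N)$ shells whose radii have ratio $e$. A volume argument gives a set of at most $CN(C/\eta)^M$ points such that every $w$ in the shell has a representative $w'$ with $|R_n(w)-R_n(w')|\le\eta$ for all $n$.

Consider one representative and one time $i\le(1-\eta)N$. By Hoeffding's inequality for sampling without replacement \cite{hoeffding}, the average of $R_n(w')$ over the unused samples exceeds $\rho(1)+\eta$ with probability at most $\exp(-2\eta^3N/r_1^2)$. Outside the union of these events, the conditional mean of $R_{n_i}(w_i)$ given the past is at most $\rho(1)+2\eta$ for all such $i$.

By the Azuma--Hoeffding inequality, $\sum_{i<N}R_{n_i}(w_i)$ exceeds the sum of its conditional means by more than $\eta N$ with probability at most $\exp(-2\eta^2N/r_1^2)$. Outside all the exceptional events, the arithmetic-geometric mean inequality gives
\[
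\frac{\|\tw_N\|^2}{\|\tw_0\|^2}=\prod_{i<N}R_{n_i}(w_i)\le\big(\rho(1)+(3+r_1)\eta\big)^N .
\]
Choose $\eta$ so that the right side is at most $e^{N(\LUS+\epsilon)}$. The condition $1\le M\le cN$ forces $N\ge1/c$. For small $c$, the exceptional events therefore have total probability at most $e^{-cN}$. \hfill$\blacksquare$

\section{Proof of Corollary \ref{cor.cases}}\label{app.cases}
Put $\tau=\mu\delta$ and $b(u)=\min\{1,p/u\}$. All integrals are over $(0,1)$ unless marked otherwise. We have $\int b=p(1-\ln p)$ and $\int b^2=2p-p^2$.

\emph{Part 1.} Here $p=1-1/\kappa$ and $\rho=1-\tau(2-\tau)(1-b)$. For $0<\tau<2$ this is at most one, strictly so on $(p,1]$, and it is pointwise smallest at $\tau=1$. There $\rho(1)=p$ and $\LRR=\int_p^1\ln(p/u)\,du=\ln p+1-p$.

\emph{Part 2.} Again $p=1-1/\kappa$. Now $\rho=1+\tau^2-2\tau x$, where $x=1-b\in[0,1/\kappa]$ and $\int x=(1+O(1/\kappa))/(2\kappa^2)$. Since $2\tau x/(1+\tau^2)\le1/\kappa$, expanding the logarithm gives, uniformly in $\tau$,
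\[
(1+\tau^2)\LRR=(1+\tau^2)\ln(1+\tau^2)-\frac{\tau}{\kappa^2}\big(1+O(1/\kappa)\big).
\]
The first term on the right lies between $\tau^2$ and $\tau^2+\tau^4$. The three claims follow.

\emph{Part 3.} Here $p=(1-1/\kappa)/2$ and $\rho=1+\tau^2-2\tau x$, where $x=1-2b$. If $\kappa<\kappa_c$, then $\int x>0$, so $\LRR<0$ for small $\tau$.

Since $\LRR$ is nondecreasing in $p$ at fixed $\tau$, it remains to treat $p=p_c$. In that case
\[
x\le1-2p_c<\tfrac1{\sqrt2},\quad \int x=0,\quad \int x^2=8p_c-4p_c^2-1<\tfrac12 .
\]
The function $g(z)=\ln(1+\tau^2-2\tau z)$ has $g''<0$ and $g'''<0$ on $[-1,1/\sqrt2]$. Let $h(z)=h_0+h_1z+h_2z^2$ agree with $g$ at $1/\sqrt2$ and be tangent to $g$ at $-1/\sqrt2$. Then $h_2<0$. The interpolation remainder is a value of $g'''/6$ multiplied by $(z-1/\sqrt2)(z+1/\sqrt2)^2$, so $g\ge h$ on this interval. Therefore
\begin{align*}
\LRR\ge\int h(x)\ge h_0+\frac{h_2}2&=\frac{g(1/\sqrt2)+g(-1/\sqrt2)}2\\
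&=\tfrac12\ln(1+\tau^4)>0 .
\end{align*}
\hfill$\blacksquare$

\end{document}
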